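# FARKAS-TYPE RESULTS WITH CONJUGATE FUNCTIONS FOR DEGENERATE EXPONENTIAL, POWER AND STRONGLY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas-type theorem of Boţ and Wanka describes the consequences of finitely many convex inequalities by one inequality between conjugate functions. It requires all nonaffine constraints to hold strictly at a feasible relative interior point. We remove this requirement for every constraint given by a representation through polyhedral, exponential, power and semidefinite cones and finite strongly convex functions. The remaining convex data are arbitrary and keep their part of the constraint qualification. The certificate is an explicit finite convex system with $r+1$ inequalities of Fenchel-Lagrange type. Here $r$ counts the nonlinear blocks of the representation, a semidefinite block of order $d$ being counted $d-1$ times. For certificates of this form, $r$ cannot be lowered in general. When all data are represented, we obtain a theorem of the alternative with no regularity or feasibility assumption. Every feasible conic program with $r$ exponential and power cones and finite value has an exact dual with $4r^2+r$ cones of the same types.

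**Key words.** Farkas-type results, conjugate duality, exact dual, exponential cone, power cone, strong convexity

**AMS subject classifications.** 49N15, 90C25, 90C46

## 1. Introduction

A Farkas-type result replaces an implication between inequalities by the solvability of a dual system (see [6] for a survey). For convex data, Boţ and Wanka [4, Theorem 4.1] proved that the implication
$$x\in X,\ g(x)\leqq 0\ \Rightarrow\ f(x)\ge 0$$
is equivalent to the existence of $p$ and $q\geqq0$ with $f^*(p)+(q^Tg)^*_X(-p)\le0$. They assume a Slater condition from which only the affine constraints are exempt. Without it, the equivalence already fails for $e^x\le 1+x\Rightarrow x\ge0$.

In this paper we extend the exemption to all constraints represented through polyhedral, exponential, power and semidefinite cones and finite strongly convex functions. The strongly convex functions need no smoothness or algebraic structure. The price is a finite number of additional dual inequalities of the same form. They can be written down from the representation, without knowing a feasible point or a minimal face.

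Several approaches to degenerate systems are known. Closedness conditions [3], [7] characterize when a certificate of the original form exists, but supply none when they fail. Sequential results [10] use infinite sequences of multipliers. Facial reduction [2], [19] restores a constraint qualification once the relevant faces have been determined.

Closest to our work are the extended duals, which encode facial reduction in one convex problem. Ramana [17] constructed such a dual for semidefinite programming, and Pólik and Terlaky [16] treated symmetric cones. Recently Hu [9] gave an exact dual for second-order cone programming that uses only Lorentz cones. Extended duals also exist for nice cones [15], for arbitrary closed convex cones [13] and for nice convex programs [11]. In that generality they involve auxiliary objects, such as tangent spaces or the facial reduction cone, which still need an explicit description. The exponential cone is not nice, since it has a nonexposed face [12].

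Our main contribution is an explicit description, by conjugate functions and linear constraints, of suitable auxiliary cones for exponential, power and strongly convex constraints. We know of no earlier exact Farkas lemma of this explicit kind for these classes. We claim no novelty for the semidefinite and second-order cone cases. The arrangement of the certificate in levels comes from [17], [15], and the special treatment of polyhedral faces from [14]. We also use the known fact that infinitesimal automorphisms of a cone give bilinear complementarity relations [8].

Section 2 fixes the notation and recalls two results. Section 3 constructs the auxiliary cones. In Section 4 we use them to extend the Fenchel-Lagrange dual and prove strong duality. Section 5 contains the Farkas-type results and shows that the number of levels is sharp.

## 2. Notation and preliminaries

We write $ri$, $aff$ and $coneco$ for the relative interior, the affine hull and the generated convex cone. The indicator and support functions of a set $X$ are $\delta_X$ and $\sigma_X$. For a function $f$ we use $dom(f)$, $epi(f)$, the conjugate $f^*$ and the conjugate relative to $X$,
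$$f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\}.$$

Throughout, $X\subseteq\mathbb R^n$ is nonempty and convex, $f:\mathbb R^n\to\overline{\mathbb R}$ is proper and convex, and $g=(g_i)_{i\in I}$ consists of finitely many convex functions $g_i:\mathbb R^n\to\mathbb R$. Let $L$ be the set of indices of the affine $g_i$, and let $N=I\setminus L$. A point $x'$ satisfies $(CQ)$ if
$$(CQ)\qquad x'\in ri(X)\cap ri(dom(f)),\qquad g_i(x')\le0\ \ (i\in L),\qquad g_i(x')<0\ \ (i\in N).$$

**Theorem 2.1** ([4, Theorem 4.1]). *Assume that some point satisfies $(CQ)$. Then $f\ge0$ on $\{x\in X:g(x)\leqq0\}$ if and only if there are $p\in\mathbb R^n$ and $q\geqq0$ with $f^*(p)+(q^Tg)_X^*(-p)\le0$.*

**Theorem 2.2** ([18, Theorem 20.2]). *Let $C_1$ be a nonempty polyhedron and $C_2$ a nonempty convex set with $C_1\cap ri(C_2)=\emptyset$. Then some hyperplane separates $C_1$ and $C_2$ and does not contain $C_2$.*

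For a closed convex cone $K$, let $K^+=\{u:u^T\zeta\ge0\ \forall\zeta\in K\}$. Every $u\in K^+$ exposes the face $F(u)=K\cap u^\perp$. The *depth* $dp(K)$ is the largest number of members in a strictly decreasing chain of nonpolyhedral faces of $K$, with $K$ itself allowed (cf. [14]). It is zero for polyhedral cones. Passing to a face does not increase it, and passing to a proper face of a nonpolyhedral cone decreases it.

For a convex function $\theta:\mathbb R^l\to\mathbb R$, let $K[\theta]$ be the closed convex cone generated by $\{1\}\times epi(\theta)$. We write its points as $(s,z,t)$ and the corresponding unit vectors as $e_s,e_{z_i},e_t$. Its sections at $s=1$ and $s=0$ are $epi(\theta)$ and the recession cone of $epi(\theta)$. By the definition of the conjugate,
$$K[\theta]^+=\{(\alpha,\beta,\gamma):\gamma\ge0,\ (\gamma\theta)^*(-\beta)\le\alpha\}.\tag{2.1}$$
In particular, $\gamma=0$ forces $\beta=0$. If $\theta$ is strictly convex, then $K[\theta]$ is pointed. In that case an element of (2.1) with $\gamma>0$ vanishes at no more than one point of $\{1\}\times epi(\theta)$, and this point has the form $(1,y,\theta(y))$.

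The functions $e^z$ and $|z|^\rho$, $\rho>1$, give the *exponential cone* and the *power cones*
$$E=\{(s,z,t):s>0,\ se^{z/s}\le t\}\cup\{(0,z,t):z\le0\le t\},$$
$$P_\rho=\{(s,z,t):s,t\ge0,\ |z|^\rho\le s^{\rho-1}t\}.$$
Computing the two conjugates in (2.1) yields
$$(\alpha,\beta,\gamma)\in E^+\Leftrightarrow(-\beta,\beta-\alpha,\gamma)\in E,\qquad (\alpha,\beta,\gamma)\in P_\rho^+\Leftrightarrow\Big(\frac{\alpha}{\rho-1},\frac\beta\rho,\gamma\Big)\in P_\rho.\tag{2.2}$$

## 3. Tangent systems described by conjugate functions

Suppose that a valid inequality $u^T\zeta\ge0$ for $K$ is known to be tight at every feasible point. Then all inequalities valid for $F(u)$ may be used. We need to express this deduction by a convex condition on $u$ and the deduced inequality.

**Definition 3.1.** *Let $K\subseteq\mathbb R^d$ be a closed convex cone and $T\subseteq K^+\times\mathbb R^d$ a convex cone. Put*
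$$V(u)=\{v:(\lambda u,v)\in T\text{ for some }\lambda>0\}.$$
*We call $T$ a tangent system for $K$ if the following hold.*

(T1) $K^+\times\{0\}\subseteq T$.

(T2) *If $(u,v)\in T$, then $v\in F(u)^+$.*

(T3) *For every $u\in K^+$, each $w\in F(u)^+$ can be written as $w=u'+v$ with $u'\in K^+$ and $v\in V(u)$. If $F(u)$ is not polyhedral, $v$ can be taken in $F(u)^\perp$.*

Under (T1), $V(u)$ is a convex cone and the number $\lambda$ in its definition may always be increased. Moreover, $V(u')\subseteq V(u)$ whenever $u',\,u-\varepsilon u'\in K^+$ for some $\varepsilon>0$. Condition (T3) is then trivial for $u=0$.

For nice cones, the set of all pairs with $v\in F(u)^\perp$ is a tangent system; it underlies [15]. Our explicit systems are built from
$$T^0=\{(u,v):u+v\in K^+,\ u-v\in K^+\}.$$

**Lemma 3.2.**

(a) *$T^0$ fulfills* (T1) *and* (T2). *Property* (T2) *is preserved under sums of convex cones in $K^+\times\mathbb R^d$.*

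(b) *Let $\Phi_\tau$, $\tau\in\mathbb R$, be a differentiable family of linear maps with $\Phi_0$ the identity and $\Phi_\tau K\subseteq K$. Let $D$ be the transpose of its derivative at $0$. Then $Du\in F(u)^\perp$ for all $u\in K^+$, and $T^D=\{(u,Dv):(u,v)\in T^0\}$ fulfills* (T2).

(c) *If $T\supseteq T^0$, then $\pm u\in V(u)$. If in addition $F(u)=\{0\}$, then $V(u)=\mathbb R^d$.*

(d) *If $K$ is pointed, $F(u)$ is $\{0\}$ or a ray, and $F(u)^\perp\subseteq V(u)$, then* (T3) *holds at $u$.*

*Proof.* (a) Property (T1) is clear. For $(u,v)\in T^0$ and $\zeta\in F(u)$, the numbers $(u\pm v)^T\zeta$ are nonnegative and add up to zero. Hence both vanish, and $v^T\zeta=0$. The assertion about sums follows from $F(u_1+u_2)=F(u_1)\cap F(u_2)$.

(b) For $\zeta\in F(u)$, the function $\tau\mapsto u^T\Phi_\tau\zeta$ is nonnegative and vanishes at $0$. Its derivative there, $(Du)^T\zeta$, is therefore zero. If $(u,v)\in T^0$, then $\zeta\in F(u+v)\cap F(u-v)$ by the proof of (a). Applying the first assertion to $u\pm v$ gives $(Dv)^T\zeta=0$.

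(c) We have $(u,\pm u)\in T^0$. If $F(u)=\{0\}$, then $u$ is interior to $K^+$. So, for every $v$, $(\lambda u,v)\in T^0$ when $\lambda$ is large.

(d) Choose $u_1\in K^+$ positive on $K\setminus\{0\}$. Then $F(u)^+=F(u)^\perp+\mathbb R_+u_1$. □

We apply part (b) to the symmetries of the exponential function and of the powers. The few faces at which the symmetry gives too little are handled by adding finitely many pairs.

**Theorem 3.3.** *Let $D(\alpha,\beta,\gamma)=(\beta,0,\gamma)$. Then*
$$T_E=T^0+T^D+coneco\{(e_s,-e_z),\ (e_t,-e_s),\ (e_t,-e_z)\}$$
*is a tangent system for $E$, and $dp(E)=1$.*

*Proof.* The maps $\Phi_\tau(s,z,t)=(s,z+\tau s,e^\tau t)$ preserve $E$ and give the stated $D$. On $E$, the equation $s=0$ implies $z\le0$, and $t=0$ implies $s=0$. So the three added pairs satisfy (T2), and Lemma 3.2 yields (T1) and (T2) for $T_E$. To prove (T3), let $0\ne u=(\alpha,\beta,\gamma)\in E^+$.

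Assume first that $\beta\ne0$. Then $\beta<0<\gamma$, so $u$ is positive at the nonzero points of $E$ with $s=0$. By strict convexity, $F(u)$ is $\{0\}$ or a ray. In the latter case, $u$ and $Du=(\beta,0,\gamma)$ are linearly independent and hence span the plane $F(u)^\perp$. Since $\pm u,\pm Du\in V(u)$, we get $F(u)^\perp\subseteq V(u)$. Lemma 3.2(c), (d) give (T3) in both cases.

Assume next that $\beta=0<\gamma$. Then $\alpha\ge0$ and $F(u)=\{(0,z,0):z\le0\}$. The cone $F(u)^+$ is generated by $\pm e_s$, $\pm e_t$ and $-e_z$. Here $e_s\in E^+$, and the other generators belong to $V(e_t)\subseteq V(u)$.

Finally, let $\beta=\gamma=0<\alpha$. Then $F(u)=\{(0,z,t):z\le0\le t\}$. The cone $F(u)^+$ is generated by $e_t\in E^+$ and by $\pm e_s,-e_z\in V(u)$.

Thus (T3) holds. All proper exposed faces are polyhedral, and every proper face lies in one of them. Hence $dp(E)=1$. □

**Theorem 3.4.** *Let $\rho>1$ and $D(\alpha,\beta,\gamma)=(0,\beta,\rho\gamma)$. Then*
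$$T_\rho=T^0+T^D+coneco\{(e_s,\pm e_z),\ (e_t,\pm e_z)\}$$
*is a tangent system for $P_\rho$, and $dp(P_\rho)=1$. Moreover, $F(u)^\perp\subseteq V(u)$ for every $u\in P_\rho^+$.*

*Proof.* Use $\Phi_\tau(s,z,t)=(s,e^\tau z,e^{\rho\tau}t)$. On $P_\rho$, either of $s=0$ and $t=0$ implies $z=0$. This gives (T1) and (T2).

Let $0\ne u=(\alpha,\beta,\gamma)\in P_\rho^+$. If $\beta\ne0$, then $\alpha,\gamma>0$ and $F(u)$ is $\{0\}$ or a ray. In the case of a ray, the linearly independent vectors $u$ and $Du$ span $F(u)^\perp$, and $\pm u,\pm Du\in V(u)$.

If $\beta=0$ and $\alpha,\gamma>0$, then $F(u)=\{0\}$. In the remaining cases, $u$ is a positive multiple of $e_s$ or $e_t$. Then $F(u)$ is a ray and $F(u)^\perp$ is spanned by $u$ and $e_z$, with $\pm u,\pm e_z\in V(u)$.

Lemma 3.2(c), (d) complete the proof. □

The next result requires no symmetry of the function. A power summand locates the point of contact, and the rest of the function enters only through its conjugate.

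**Theorem 3.5.** *Let $h:\mathbb R^l\to\mathbb R$ be any convex function, $\rho>1$, and $\theta(z)=h(z)+\sum_{i=1}^l|z_i|^\rho$. Let $T'$ consist of the pairs*
$$\Big((\alpha,\beta,\gamma),\ \big(\textstyle\sum_{i}\xi_i,\ \eta,\ 0\big)\Big),\qquad \beta,\xi,\eta\in\mathbb R^l,$$
*for which there are $\alpha',\beta'\in\mathbb R^l$ with*
$$(\gamma h)^*(\beta'-\beta)+\sum_{i=1}^l\alpha_i'\le\alpha,\qquad \big((\alpha_i',\beta_i',\gamma),(\xi_i,\eta_i,0)\big)\in T_\rho\quad(i=1,\dots,l).\tag{3.1}$$
*Then $T_\theta=T^0+T'+coneco\{(e_s,\pm e_{z_i}):i=1,\dots,l\}$ is a tangent system for $K[\theta]$, and $dp(K[\theta])=1$.*

*Proof.* The function $(\gamma,b)\mapsto(\gamma h)^*(b)$ is sublinear, so $T'$ is a convex cone. Since $h$ has an affine minorant, $\theta$ grows superlinearly. Hence the section of $K[\theta]$ at $s=0$ is $\mathbb R_+e_t$, and the added pairs satisfy (T2).

Let $(u,v)\in T'$ and $(z,t)\in epi(\theta)$. By (3.1), $\gamma\ge0$ and
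$$u^T(1,z,t)\ \ge\ \big[(\gamma h)^*(\beta'-\beta)+\gamma h(z)-(\beta'-\beta)^Tz\big]+\sum_{i=1}^l\big[\alpha_i'+\beta_i'z_i+\gamma|z_i|^\rho\big].$$
Every bracket is nonnegative, so $u\in K[\theta]^+$. If the left-hand side is zero, every bracket is zero. Property (T2) of $T_\rho$ then gives $\xi_i+\eta_iz_i\ge0$ for all $i$, whence $v^T(1,z,t)\ge0$. Also $v^Te_t=0$. This proves (T2) for $T'$, and therefore (T1) and (T2) for $T_\theta$.

Now let $0\ne u=(\alpha,\beta,\gamma)\in K[\theta]^+$. We show that $F(u)$ is $\{0\}$ or a ray and that $F(u)^\perp\subseteq V(u)$. If $\gamma=0$, then $u=\alpha e_s$ and $F(u)=\mathbb R_+e_t$, and the added pairs give the inclusion. The case $F(u)=\{0\}$ is Lemma 3.2(c).

Otherwise $\gamma>0$, and $F(u)$ is the ray through a point $(1,y,\theta(y))$. The point $y$ minimizes $\beta^Tz+\gamma\theta(z)$, with minimal value $-\alpha$. Write $\varphi=|\cdot|^\rho$ and put
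$$\beta_i'=-\gamma\varphi'(y_i),\qquad \alpha_i'=-\beta_i'y_i-\gamma\varphi(y_i).$$
The optimality condition at $y$ says that $\beta'-\beta\in\partial(\gamma h)(y)$. Hence the first relation in (3.1) holds with equality.

Furthermore, $u_i=(\alpha_i',\beta_i',\gamma)\in P_\rho^+$ exposes the ray through $(1,y_i,\varphi(y_i))$. For any $\eta\in\mathbb R^l$, the vector $(-\eta_iy_i,\eta_i,0)$ is orthogonal to this ray. By Theorem 3.4, there is one $\lambda>0$ such that
$$\big(\lambda u_i,(-\eta_iy_i,\eta_i,0)\big)\in T_\rho\qquad(i=1,\dots,l).$$
Consequently $(-\eta^Ty,\eta,0)\in V(u)$ for every $\eta$. These vectors and $\pm u$ generate $F(u)^\perp$. Lemma 3.2(d) yields (T3), and the description of the faces gives the depth. □

*Remark 3.6.* Two further tangent systems are known. For a polyhedral cone one may take $T^0$, because $F(u)^+=K^++\mathbb Ru$.

For the positive semidefinite cone of order $d$, which has depth $d-1$, one may take (cf. [17], [15])
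$$\Big\{(U,W+W^T):\begin{pmatrix}U&W\\W^T&\mu I_d\end{pmatrix}\succeq0\text{ for some }\mu\Big\}.$$
Indeed, choose a basis in which $U=\mathrm{diag}(U_1,0)$ with $U_1\succ0$. Such a $\mu$ exists exactly when the range of $W$ lies in that of $U$. Thus $V(U)$ consists of the symmetric matrices with zero lower right block, which form $F(U)^\perp$. The cone $F(U)^+$ consists of those with positive semidefinite lower right block, so (T3) follows.

We call the cones in Theorems 3.3–3.5 and Remark 3.6 *admissible*, and equip them with the tangent systems given there.

## 4. The extended Fenchel-Lagrange dual problem

Let $K=\prod_{j\in J}K_j$ be a finite product of closed convex cones with tangent systems $T_j$. We write $(u,v)\in T$ if $(u_j,v_j)\in T_j$ for all $j$. Given an affine map $Ax+b=(A_jx+b_j)_{j\in J}$, consider
$$(P)\qquad\inf_{x\in C}f(x),\qquad C=\{x\in X:g(x)\leqq0,\ Ax+b\in K\}.$$
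Our constraint qualification asks for nothing beyond feasibility in the cone constraints:
$$(CQ_0)\qquad\text{some }x'\text{ satisfies }(CQ)\text{ and }Ax'+b\in K.$$

Put
$$\Lambda(p,q,w)=(q^Tg)_X^*(A^Tw-p)+b^Tw.$$
This function is sublinear. For $x\in X$ with $g(x)\leqq0$ and for $q\geqq0$, it satisfies
$$\Lambda(p,q,w)\ge w^T(Ax+b)-p^Tx.\tag{4.1}$$

A *chain of length $r$* is a family $(p^k,q^k,u^k,v^k)_{k=1}^r$ such that, with $v^0=0$,
$$q^k\geqq0,\qquad(u^k,v^k)\in T,\qquad\sigma_{dom(f)}(p^k)+\Lambda(p^k,q^k,u^k+v^{k-1})\le0\qquad(k=1,\dots,r).\tag{4.2}$$
The chains of a given length form a convex cone. A chain can be lengthened without changing its end, by putting a zero level in front. The extended dual is the concave maximization problem
$$(D_r)\qquad\sup\big\{-f^*(p)-\Lambda(p,q,u+v^r)\big\},$$
taken over $p\in\mathbb R^n$, $q\geqq0$, $u\in K^+$ and all chains of length $r$. For $J=\emptyset$ and $r=0$, it is the Fenchel-Lagrange dual of [4]. We denote the optimal values by $v(P)$ and $v(D_r)$.

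**Proposition 4.1.** *Let $x\in C\cap dom(f)$ and $\zeta=Ax+b$. Every chain satisfies $(u_j^k)^T\zeta_j=0$ and $(v_j^k)^T\zeta_j\ge0$ for all $j$ and $k\ge1$. Consequently, $v(D_r)\le v(P)$.*

*Proof.* Suppose that $(v_j^{k-1})^T\zeta_j\ge0$ for all $j$, as is the case for $k=1$. By (4.1) and (4.2), $(u^k+v^{k-1})^T\zeta\le0$. All block terms of this sum are nonnegative, so they vanish. Then (T2) gives $(v_j^k)^T\zeta_j\ge0$, which completes the induction. Finally,
$$f^*(p)+\Lambda(p,q,u+v^r)\ge-f(x)+(u+v^r)^T\zeta\ge-f(x).\qquad\square$$

For strong duality we need Theorem 2.1 with regular cone constraints added.

**Lemma 4.2.** *Let $F_j$, $j\in J$, be closed convex cones. Assume that a point $x''$ satisfies $(CQ)$, that $A_jx''+b_j\in F_j$ for the polyhedral $F_j$, and that $A_jx''+b_j\in ri(F_j)$ for the others. If $f\ge0$ on*
$$\{x\in X:g(x)\leqq0,\ A_jx+b_j\in F_j\ \forall j\},$$
*then there are $p$, $q\geqq0$ and $w\in\prod_jF_j^+$ with $f^*(p)+\Lambda(p,q,w)\le0$.*

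*Proof.* For a polyhedral cone $F_j=\{\zeta:H_j\zeta\geqq0\}$, add the affine constraints $-H_j(A_jx+b_j)\leqq0$. Their multiplier $\mu_j\geqq0$ gives $w_j=H_j^T\mu_j\in F_j^+$.

For every other $j$, introduce a variable $\zeta_j$ and multiply the set $X$ by $F_j$. Add the equation $\zeta_j-A_jx-b_j=0$ as two affine inequalities, with resulting multiplier $w_j$.

Theorem 2.1 applies to the enlarged system. The objective does not depend on the $\zeta_j$, so the corresponding components of the conjugate variable vanish. The certificate therefore reads
$$f^*(p)+\Lambda(p,q,w)+\sum_{F_j\text{ nonpolyhedral}}\sigma_{F_j}(-w_j)\le0.$$
No term equals $-\infty$. Hence $w_j\in F_j^+$ and $\sigma_{F_j}(-w_j)=0$ for every $j$ in the last sum. □

**Theorem 4.3.** *Assume that $(CQ_0)$ holds, $v(P)>-\infty$ and $r\ge\sum_jdp(K_j)$. Then $v(P)=v(D_r)$, and $(D_r)$ has an optimal solution.*

*Proof.* Let $U_0=\{0\}$, and let $U_k$ be the set of vectors $u^k$ occurring in chains of length $k$. These sets are convex cones, and $U_k\subseteq U_{k+1}$.

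Suppose that we have found $\bar u\in U_k$ whose faces $F_j=K_j\cap\bar u_j^\perp$ satisfy
$$\sum_jdp(F_j)\le r-k.\tag{4.3}$$
This holds for $k=0$. Let $J_0$ be the set of $j$ with $F_j$ polyhedral, and let $J_1=J\setminus J_0$. By Proposition 4.1, $A_jx'+b_j\in F_j$ for all $j$.

We first record a consequence of (T3).

$(*)$ *Every $w\in\prod_jF_j^+$ equals $u+v^k$, where $u\in K^+$, the vector $v^k$ ends a chain of length $k$, and $v_j^k\in F_j^\perp$ for $j\in J_1$.*

For $k=0$, take $u=w$. For $k\ge1$, apply (T3) in every block. This gives $w=u+v$ with $(\lambda\bar u,v)\in T$ for a common $\lambda>0$. Multiply a chain with $u^k=\bar u$ by $\lambda$ and replace its last vector by $v$. The replacement is allowed because $v^k$ occurs in none of the first $k$ inequalities (4.2). This proves $(*)$.

Now consider the polyhedron
$$\Omega=\{x\in aff(X)\cap aff(dom(f)):g_i(x)\le0\ (i\in L),\ A_jx+b_j\in F_j\ (j\in J_0)\},$$
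which contains $x'$.

*Case 1: some $y\in\Omega$ satisfies $A_jy+b_j\in ri(F_j)$ for all $j\in J_1$.* For small $\varepsilon>0$, the point $x''=x'+\varepsilon(y-x')$ satisfies the assumptions of Lemma 4.2. Indeed, it remains in $ri(X)\cap ri(dom(f))$ and in $\Omega$. The strict inequalities persist by continuity, and $A_jx''+b_j\in ri(F_j)$ for $j\in J_1$ by the line segment principle.

Apply the lemma to $f-v(P)$. We obtain $p$, $q\geqq0$ and $w\in\prod_jF_j^+$ with
$$-f^*(p)-\Lambda(p,q,w)\ge v(P).$$
Decompose $w$ by $(*)$ and lengthen the chain to length $r$. By Proposition 4.1, the result is an optimal solution of $(D_r)$ with value $v(P)$.

*Case 2: there is no such $y$.* Then $J_1\ne\emptyset$, so $k<r$ by (4.3). The polyhedron $\{(A_jx+b_j)_{j\in J_1}:x\in\Omega\}$ misses the relative interior of the cone $\prod_{j\in J_1}F_j$, but meets the cone itself. A separating hyperplane from Theorem 2.2 therefore passes through the origin. It gives $w_j\in F_j^+$, $j\in J_1$, not all belonging to the respective spaces $F_j^\perp$, such that
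$$\sum_{j\in J_1}w_j^T(A_jx+b_j)\le0\qquad\forall x\in\Omega.$$

Apply Lemma 4.2 at $x'$, using only the cones $F_j$, $j\in J_0$, and the objective
$$\phi(x)=\delta_{dom(f)}(x)-\sum_{j\in J_1}w_j^T(A_jx+b_j).$$
It provides $p'$, $q\geqq0$ and $w_j\in F_j^+$ for $j\in J_0$. With $p=p'+\sum_{j\in J_1}A_j^Tw_j$, we have
$$\phi^*(p')=\sigma_{dom(f)}(p)+\sum_{j\in J_1}b_j^Tw_j.$$
The inequality of the lemma thus becomes
$$\sigma_{dom(f)}(p)+\Lambda(p,q,w)\le0.$$

Write $w=u+v^k$ as in $(*)$. Appending the level $(p,q,u,0)$ produces a chain of length $k+1$. Hence $u\in U_{k+1}$, and also $\bar u+u\in U_{k+1}$. The faces exposed by $\bar u+u$ are $F_j\cap u_j^\perp$.

For some $j\in J_1$ we have $w_j\notin F_j^\perp$, while $v_j^k\in F_j^\perp$. For this index, $F_j\cap u_j^\perp$ is a proper face of the nonpolyhedral cone $F_j$. So (4.3) holds for $\bar u+u$ with $k+1$ in place of $k$.

Case 2 can occur at most $r$ times, and the proof is complete. □

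## 5. Farkas-type results for degenerate constraints

From now on the cones $K_j$ are admissible and $r=\sum_jdp(K_j)$. The condition $(u,v)\in T$ then consists of explicit linear, conjugate and semidefinite constraints. The following theorem is our main result.

**Theorem 5.1.** *Let $(CQ_0)$ be fulfilled. The following statements are equivalent.*

(i) $x\in X,\ g(x)\leqq0,\ Ax+b\in K\ \Rightarrow\ f(x)\ge0$.

(ii) *There exist $p\in\mathbb R^n$, $q\geqq0$, $u\in K^+$ and a solution $(p^k,q^k,u^k,v^k)_{k=1}^r$ of* (4.2) *such that*
$$f^*(p)+(q^Tg)_X^*\big(A^T(u+v^r)-p\big)+b^T(u+v^r)\le0.$$

*Proof.* (ii) $\Rightarrow$ (i). Statement (ii) gives $v(D_r)\ge0$. By Proposition 4.1, $v(P)\ge0$.

(i) $\Rightarrow$ (ii). We have $v(P)\ge0$. Theorem 4.3 provides a feasible point of $(D_r)$ with this value. □

For $J=\emptyset$ this is Theorem 2.1. The implication (ii) $\Rightarrow$ (i) does not use $(CQ_0)$.

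To see which assumptions of Theorem 2.1 have been removed, call a description
$$S=\{x:\exists y\text{ with }Bx+B'y+c\in K'\}$$
a *representation* of $S$ if $K'$ is a finite product of admissible cones.

**Corollary 5.2.** *Suppose that representations of $\{x:g_i(x)\le0\}$ are given for $i\in R\subseteq I$. Assume that some $x'\in ri(X)\cap ri(dom(f))$ satisfies $g(x')\leqq0$, with strict inequality for $i\in N\setminus R$. Then the implication*
$$x\in X,\ g(x)\leqq0\ \Rightarrow\ f(x)\ge0\tag{5.1}$$
*is equivalent to statement* (ii) *of Theorem 5.1, written for the system in which the constraints with $i\in R$ are replaced by their representations.*

*If a representation of $X$ is also substituted, $ri(X)$ may be replaced by $X$. If a representation of $epi(f)$ is also substituted, $ri(dom(f))$ may be replaced by $dom(f)$.*

*Proof.* Regard the auxiliary variables as additional coordinates. A represented $X$ is replaced by the whole space together with its cone constraint. A represented $f$ is replaced by a new variable $\tau$ together with the constraint $(x,\tau)\in epi(f)$. These changes preserve (5.1), and $x'$ extends to a point satisfying $(CQ_0)$. □

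*Remark 5.3.* Let $\psi$ be a finite convex function such that $\psi-\mu\|\cdot\|^2$ is convex for some $\mu>0$. Then $\psi(z)=\theta(\sqrt\mu\,z)$ with $\theta$ as in Theorem 3.5 and $\rho=2$. Every constraint $\psi(Bx+c)\le a^Tx+a_0$ is therefore a single admissible block of depth one. The matrix $B$ is arbitrary.

Exponential and power cones represent, among others, the epigraphs of log-sum-exp, negative entropy, relative entropy and the $p$-norms. Representability of epigraphs is preserved by sums, finite maxima and affine substitutions; see [1], [5].

When all data are represented, feasibility can be dropped as well. We use the homogenization employed for the same purpose in [13] and [9].

**Corollary 5.4.** *For arbitrary $A$ and $b$, exactly one of the following systems has a solution.*

(I) $Ax+b\in K$.

(II) $(u^k,v^k)\in T$ *for* $k=1,\dots,r$, $\ u^{r+1}\in K^+$, $\ v^0=0$, *and*
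$$A^T(u^k+v^{k-1})=0\quad(1\le k\le r+1),\qquad b^T(u^k+v^{k-1})=\begin{cases}0,&k\le r,\\-1,&k=r+1.\end{cases}$$

*Proof.* System (I) has no solution exactly when $Ax+sb\in K\Rightarrow-s\ge0$. This homogeneous system satisfies $(CQ_0)$ at the origin. Statement (ii) of Theorem 5.1 for it is (II). □

The strict inequality $\tau<0$ holds exactly when $(1,y,-\tau)\in E$ for some $y$. So if $X$, $epi(f)$ and all sets $\{x:g_i(x)\le0\}$ are represented, the negation of (5.1) is a system of type (I). Corollary 5.4 then characterizes (5.1) with no further assumption.

**Corollary 5.5.** *Let $K$ be the product of a polyhedral cone and $r$ exponential or power cones. If $\inf\{c^Tx:Ax+b\in K\}$ is finite, it equals the attained maximum of $-b^T(u+v^r)$ subject to*
$$u\in K^+,\qquad A^T(u+v^r)=c,\qquad v^0=0,$$
$$(u^k,v^k)\in T,\qquad A^T(u^k+v^{k-1})=0,\qquad b^T(u^k+v^{k-1})\le0\qquad(k=1,\dots,r).$$
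*This dual can be written with linear constraints and $4r^2+r$ cones of the types occurring in $K$.*

*Proof.* Apply Theorem 4.3 with $X=\mathbb R^n$, $I=\emptyset$ and $f(x)=c^Tx$. Each of $T_E$ and $T_\rho$ uses four copies of the dual cone. There are $r$ such systems on each of $r$ levels, and $u$ accounts for $r$ further copies. By (2.2), the dual cones are linear images of the original ones. □

The last example shows that the number of levels is sharp. It follows the pattern of the known examples with large singularity degree (cf. [20]).

*Example 5.6.* In $\mathbb R^r$, with $x_0=0$, consider
$$e^{x_j}\le1+x_j+x_{j-1}\quad(j=1,\dots,r)\qquad\Rightarrow\qquad x_r\ge0.$$
The implication holds because the origin is the only feasible point. The constraints read
$$A_jx+b_j=(1,\ x_j,\ 1+x_j+x_{j-1})\in E.$$
The elements of $E^+$ orthogonal to $b_j=(1,0,1)$ are the nonnegative multiples of $\nu=(-1,-1,1)$. If $e_1,\dots,e_r$ are the unit vectors of $\mathbb R^r$ and $e_0=0$, then $A_j^T\nu=e_{j-1}$.

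For $r=1$, a certificate is given by $u^1=\nu$, $v^1=D\nu=(-1,0,1)$ and $u=0$. Indeed, $\nu^T(1,x,1+x)=0$ and $(D\nu)^T(1,x,1+x)=x$.

We claim that, for general $r$, no certificate with a chain of length $r-1$ exists, whichever tangent system for $E$ is used. Suppose there is one. Put $u^r=u$ and $w^k=u^k+v^{k-1}$. Then
$$A^Tw^k=0\quad(k<r),\qquad A^Tw^r=e_r,\qquad b^Tw^k\le0\quad(k\le r).$$
The argument of Proposition 4.1 at $x=0$ shows that every $u_j^k$ and $v_j^{k-1}$ is orthogonal to $b_j$.

Assume that $v_j^{k-1}\in E^+$ for all $j\ge k$, which is true for $k=1$. For these $j$, both $u_j^k$ and $v_j^{k-1}$ are nonnegative multiples of $\nu$. Writing $w_j^k=\lambda_j\nu$, we get
$$A^Tw^k\in\mathrm{span}\{e_1,\dots,e_{k-1}\}+\sum_{j\ge k}\lambda_je_{j-1}.$$
If $k<r$, this forces $\lambda_j=0$ for $j>k$. Hence $u_j^k=0$, and (T2) gives $v_j^k\in E^+$ for $j>k$. The induction therefore reaches $k=r$, where the displayed relation contradicts $A^Tw^r=e_r$.

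## 6. Conclusion

The Slater condition in the theorem of Boţ and Wanka can be dropped for all constraints represented through polyhedral, exponential, power and semidefinite cones and finite strongly convex functions. The certificate remains an explicit finite convex system, and the number of its levels is sharp for certificates of this form. The construction rests on differentiating a tight supporting inequality along a symmetry of the epigraph. For strongly convex functions, this is applied to a quadratic summand. We do not obtain an explicit tangent system for every convex function, so data outside the represented class keep their part of the constraint qualification.
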